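# The Communication Cost of Collusion Resistance in Fully Distributed Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jang, Teranishi, Suh, and Tanaka protect distributed Gaussian process regression (GPR) by masking each consensus message with shares exchanged among common neighbors. We study how far this approach can be improved. We consider zero-error protocols with a fixed message schedule, no pre-shared secrets, and information-theoretic privacy against $h$ semi-honest agents. There are $M$ agents, each holding $p$ symbols modulo a prime $q\ge M$.

We first show that the collusion threshold stated in that work is incorrect. When all degrees exceed $h$, a protocol that treats each neighborhood separately can be $h$-private only if every neighborhood is $h$-connected. The numbers $\tau_{ij}$ of common neighbors determine the cost instead. On every graph with $h$-connected neighborhoods, the best such protocol sends $\Theta\big(\sum_{(i,j)}[h+p\tau_{ij}/(\tau_{ij}-h+1)]\big)$ symbols per iteration. Likewise, on every $(h+1)$-connected graph with degrees $d_i$, the best protocol for the network-wide sum sends $\Theta\big(\sum_i[h+pd_i/(d_i-h)]\big)$ symbols. All constants are absolute, so connectivity bottlenecks cost at most a constant factor.

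Finally, neighborhoods can share keys. If $q\ge M^4$ and all neighborhoods are $(5h-1)$-connected, a perfectly private iteration costs at most $1.5$ times an unprotected one.

## I. Introduction

In distributed Gaussian process regression (GPR), each agent fits a model to its own data, and the local posteriors are merged through a precision-weighted sum. Without a central server, this sum must be computed over the links of a network.

The summands depend on private data. Jang, Teranishi, Suh, and Tanaka [1] therefore run average consensus with the masking scheme of [2], in which an agent exchanges random shares with every neighbor that it has in common with the recipient. They state that this tolerates coalitions as large as the least number of common neighbors of two adjacent agents. Each common neighbor adds a full-length share to each message, so tolerating $h$ colluders multiplies the traffic by more than $h$. The messages are long, since [1] stacks all test points into one vector.

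It is natural to ask whether this factor is necessary. On a complete network, coding across coordinates avoids it when many agents are honest [5], [6]. On a general network, a coalition may occupy all but one of the routes between two large groups. The surviving route must then carry a full-length key, and the designer does not know which route will survive. One would therefore expect the optimal cost to depend on the small separators of the graph.

We show that, up to an absolute constant, it depends only on degrees. In the model of Section II-B, and for a prime modulus $q\ge M$, our contributions are as follows.

- **Threshold.** Theorem 2 of [1] is false as stated. There are graphs with arbitrarily many common neighbors on which two agents recover a third agent's quantized state, and on which no protocol for a consensus step is even $1$-private (Proposition 1).
- **A graph theorem.** Every $(f+1)$-connected graph has edge weights of total $O(\sum_v d_v/(d_v-f))$ under which every cut has weight at least one after any $f$ vertices are deleted (Theorem 1). This is the main technical result.
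- **Optimal cost on every graph.** We determine, within absolute constants, the cost of a consensus step among protocols that treat neighborhoods separately (Theorem 2). We do the same for the network-wide sum among all protocols in the model (Theorem 4). Under mild conditions on the admissible datasets, the latter result holds for quantized GPR itself (Corollary 1).
- **Shared keys.** If $q\ge M^2$ and all neighborhoods are $\kappa$-connected with $\kappa\ge h$, one key of about $2ph/(\kappa-h+1)$ symbols per link serves all neighborhoods at once (Theorem 3). On some graphs, sharing beats every separate treatment by a factor $\Omega(h)$ (Example 2).

### A. Related work

The masking scheme of [1] comes from [2]. The later work [3] raises its threshold by relaying encrypted shares, which gives computational security. In that setting keys can also be expanded from short seeds [18]. We keep the information-theoretic setting of [1].

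For fully connected parties, Chor and Kushilevitz [4] showed that private addition takes about $M(h+1)/2$ messages, and Franklin and Yung [5] introduced amortization over many inputs. Zhao and Sun [6] found the optimal rate of symmetric pairwise keys, and Sun [7] recently found exact rates for interactive summation.

For incomplete networks, it is known that connectivity governs *feasibility* [8], [9], [6, Theorem 3]. Our feasibility statements are instances of that principle. Placing a full-length key on each link of a sparse $(h+1)$-connected subgraph gives cost $O(phM)$. Theorem 4 improves this by a factor of up to order $\min\{p,h\}$ and is tight for each graph. We know of no earlier characterization of the cost on general graphs.

Simultaneous neighborhood sums were studied in [11] for regular graphs and in [12] for rings with pairwise keys. Leakage through the sums themselves is a separate issue [17].

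Several of our tools are borrowed. Random precoding of pairwise keys appears in [6], and the relation between pairwise keys and tree packing appears in [10]. Lemma 1 is a standard cut-and-paste argument. The proof of Theorem 1 uses the reduction of Hind and Oellermann [13], [14], together with the idea of Chuzhoy and Khanna [15] of sampling terminals that miss a separator.

### B. Notations

Graphs are simple and undirected. A graph $H$ has vertex set $V(H)$, edge set $E(H)$, and degrees $d_v$. It is $k$-connected if it has more than $k$ vertices and stays connected when fewer than $k$ are deleted.

An *$f$-cut* of $H$ is a partition $(A,C,B)$ of $V(H)$ with $A,B\ne\emptyset$ and $|C|\le f$. For edge weights $\mu$, we write $\mu(F)$ for the weight of an edge set $F$, $\mu(A,B)$ for the weight of the edges between $A$ and $B$, and $\|\mu\|_1$ for the total weight.

Throughout, $q$ is prime, and a *symbol* is an element of $\mathbb Z_q$. If all degrees of $H$ exceed $f$, we define

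$$
\Psi_f(H,p):=\sum_{v\in V(H)}\left(p+f\left\lceil\frac{p}{d_v-f}\right\rceil\right). \tag{1}
$$

Each summand lies between the maximum and the sum of $f+1$ and $pd_v/(d_v-f)$.

## II. Preliminaries and Problem Formulation

### A. Distributed GPR with masked consensus

The $M$ agents form a connected graph $\mathcal G$. As in [1], $\mathcal E$ is the set of ordered pairs of adjacent agents, so there are $|\mathcal E|/2$ links. Agent $i$ has neighbor set $\mathcal N_i$, and $\mathcal N_i^+:=\mathcal N_i\cup\{i\}$.

Let $\mathcal L_i$ be the subgraph induced by $\mathcal N_i$. The degree of $j$ in $\mathcal L_i$ is

$$
\tau_{ij}:=|\mathcal N_i\cap\mathcal N_j|.
$$

Let $\tau:=\min_{(i,j)\in\mathcal E}\tau_{ij}$, and let $\kappa$ be the least vertex connectivity of the graphs $\mathcal L_i$. Then $\kappa\le\tau$.

At each of $P$ test points, agent $i$ computes a posterior mean $\hat f_i$ and variance $V_i$. It stacks the pairs $M[V_i^{-1}\hat f_i;V_i^{-1}]$ into $z_i^{\rm ini}\in\mathbb R^{2P}$. The product-of-experts prediction is a function of the average of these vectors. States are quantized by $\mathsf Q(z):=\lceil z/\mathsf L_z\rfloor$, where $\mathsf L_z>0$ is a scale factor.

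Let $u_j\in\mathbb Z_q^p$ be the current quantized state of agent $j$. In one iteration of [1], agent $j$ sends

$$
\zeta_{ij}=\bar w_{ij}u_j+\phi_{ij} \tag{2}
$$

to each neighbor $i$. The weights $\bar w_{ij}$ are public and nonzero in $\mathbb Z_q$. In [1] they are scaled Metropolis weights, which depend only on $\max\{d_i,d_j\}$.

The masks of [1] are built from additive sharings of zero, where $s^i_{j\to l}$ is the share that $j$ sends to $l$. Eliminating the share that $j$ retains gives

$$
\phi_{ij}=\sum_{l\in\mathcal N_i^+\cap\mathcal N_j}\big(s^i_{l\to j}-s^i_{j\to l}\big). \tag{3}
$$

An iteration therefore costs $p\sum_{(i,j)\in\mathcal E}(\tau_{ij}+3)$ symbols, against $p|\mathcal E|$ without privacy. Theorem 2 of [1] asserts privacy against coalitions of size $\tau$.

### B. Problem formulation

A *protocol* runs in synchronous rounds over private links. Agents use finitely many independent private coins and have no pre-shared secrets. The number of symbols on each link in each round is fixed in advance, and the outputs are always correct.

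The *cost* is the total number of symbols sent. Public parameters that do not depend on the inputs are part of the protocol description.

**Definition 1.** The view of a coalition consists of its inputs, its coins, and the messages it receives. A protocol is *$h$-private* if, for every coalition of size at most $h$, a simulator given only the coalition's inputs and outputs reproduces its view within total variation distance less than $1/2$, for all inputs. It is *perfectly $h$-private* if the distance is zero.

In particular, an agent remembers the shares it generates, as in the discussion after Lemma 2 of [1]. Our lower bounds hold for $h$-private protocols, and our constructions are perfectly $h$-private. We always take $h\ge1$.

We study two tasks with inputs $u_j\in\mathbb Z_q^p$.

- In the *consensus step*, each agent $i$ outputs $\sum_{j\in\mathcal N_i}\bar w_{ij}u_j$. Given its own state, this is equivalent to its next state in [1].
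- In the *network sum*, every agent outputs $\sum_j u_j$.

A protocol for the consensus step is *neighborhood-wise* if it consists of independent protocols, one for each $i$, run on the graph induced by $\mathcal N_i^+$ and giving an output only to $i$. Each of these protocols is required to be $h$-private. This is the architecture of [1].

## III. Secure Consensus Steps

### A. Lower bounds

**Lemma 1.** Partition the participants of an $h$-private protocol into $A,C,B$ with $|C|\le h$, and fix the inputs of $C$. Let $\alpha_X$ and $\beta_X$ be inputs for $A$ and $B$, indexed by a finite set $\mathcal X$. Suppose that the output of $C$ on $(\alpha_X,\beta_{X'})$ equals a fixed value $y$ if and only if $X=X'$. If the links between $A$ and $B$ carry $m$ symbols, then $q^m>|\mathcal X|/2$.

*Proof.* Suppose that executions on $(\alpha_X,\beta_X)$ and $(\alpha_{X'},\beta_{X'})$ give $C$ the same view and have the same messages between $A$ and $B$. Run $A$ with its inputs and coins from the first execution, $B$ with those from the second, and $C$ with its common coins. By induction on the rounds, each group receives the same messages as before. Thus $C$ outputs $y$, and $X=X'$.

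Each view is therefore compatible with at most $q^m$ values of $X$. Draw $X$ uniformly. The real view is compatible with $X$ with probability one. The simulated view is independent of $X$, so it is compatible with probability at most $q^m/|\mathcal X|$. These probabilities differ by less than $1/2$. ∎

Suppose that the output of $C$ is one sum with nonzero weights, involving an agent of $A$ and an agent of $B$. Let these two agents contribute $X$ and $-X$, where $X\in\mathbb Z_q^p$, and let all other inputs be zero. Lemma 1 gives

$$
m\ge p. \tag{4}
$$

**Lemma 2.** Let $H$ be $(f+1)$-connected and $b$ a positive integer. Suppose that nonnegative integer edge loads put at least $b$ on every $f$-cut with $|C|=f$. Then the total load is at least $\Psi_f(H,b)/2$.

*Proof.* Fix $v$. Let $A=\{v\}$, and let $C$ consist of the other endpoints of the $f$ heaviest edges at $v$. The remaining $d_v-f$ edges carry at least $b$. One of them, and hence each of the $f$ heaviest, carries at least $\lceil b/(d_v-f)\rceil$. Summing over $v$ counts each edge twice. ∎

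**Proposition 1.** For every $m\ge4$ there is a connected graph with $\tau=m-2$ and the following properties.

1. In one iteration of the protocol of [1], two agents recover the input of a third, although their inputs and outputs do not determine it.
2. No protocol for the consensus step is $1$-private.

*Proof.* Take disjoint cliques $K_0,K_1,K_2$ of size $m$ and fix $j^*\in K_0$. Add an agent $a$ adjacent to $K_0\cup K_1$ and an agent $b$ adjacent to $(K_0\setminus\{j^*\})\cup K_2$. Then $\tau=m-2$. Both new agents have larger degree than their neighbors, so each uses a single Metropolis weight.

Sum (3) over a connected component of $\mathcal L_i$. All terms cancel except shares that $i$ sent or received. Thus $i$ learns the weighted sum over each component separately.

It follows that $a$ learns $\sum_{j\in K_0}u_j$ and $b$ learns $\sum_{j\in K_0\setminus\{j^*\}}u_j$. The difference is $u_{j^*}$. However, adding $X$ to $u_{j^*}$ and $-X$ to one input in $K_1$ changes neither of their outputs. This proves the first claim.

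For the second, apply Lemma 1 to the same inputs with $C=\{a\}$, $A=K_1$, and two values of $X$. No link joins $A$ and $B$, so the lemma gives $1>1$. ∎

The leak in (3) does not require a cut vertex. If the agents form a square grid whose rows and columns are cliques, each agent learns its row sum and its column sum separately.

### B. Protocol design

Let $(H_i)$ be a family of subgraphs of $\mathcal G$. Each link $e=\{j,l\}$ has a uniform key $\rho_e\in\mathbb Z_q^{\ell_e}$, and each $e\in E(H_i)$ has a public matrix $G^i_e\in\mathbb Z_q^{p\times\ell_e}$. For $j\in V(H_i)$, define

$$
\phi_{ij}:=\sum_{l:\ e=\{j,l\}\in E(H_i)}\operatorname{sgn}(l-j)\,G^i_e\rho_e . \tag{5}
$$

Each edge contributes twice with opposite signs, so

$$
\sum_{j\in V(H_i)}\phi_{ij}=0. \tag{6}
$$

> **Protocol 1: Consensus step.** Take $H_i=\mathcal L_i$.
> 1. On each link $e$, one endpoint draws $\rho_e$ and sends it to the other.
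> 2. Each $j$ sends (2), with the mask (5), to each neighbor $i$.
> 3. Each $i$ outputs $\sum_{j\in\mathcal N_i}\zeta_{ij}$.

Correctness follows from (6). The protocol is neighborhood-wise if different agents $i$ use disjoint coordinates of the keys.

Given a coalition $C$ and an index set $I$, consider functions $\pi_i:V(H_i)\setminus C\to\mathbb Z_q^p$, for $i\in I$, such that

$$
\sum_{i\in I:\ e\in E(H_i)}\big(\pi_i(j)-\pi_i(l)\big)^\top G^i_e=0 \tag{7}
$$

for every link $e=\{j,l\}$ disjoint from $C$. We call the matrices *$(I,C)$-hiding* if (7) forces each $\pi_i$ to be constant. For a single graph we omit $I$.

**Lemma 3.** Suppose that the matrices are $(I,C)$-hiding, and condition on the keys of all links that meet $C$. Then the masks $\phi_{ij}$ with $i\in I$ and $j\notin C$ are jointly uniform subject to (6).

*Proof.* These masks are a fixed offset plus a linear function of the remaining keys. The functional $\sum_{i,j}\pi_i(j)^\top\phi_{ij}$ annihilates the image of that linear function exactly when (7) holds. The image is therefore the annihilator of the constant functions, which is the space of families summing to zero for each $i$. A linear image of a uniform vector is uniform. ∎

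Consequently, Protocol 1 is perfectly private against $C$ if the matrices are $(C,C)$-hiding. The simulator draws the keys known to $C$ and computes the messages that $C$ sends. It then draws the other $\zeta_{ij}$, for $i\in C$, uniformly subject to the prescribed outputs. With fresh keys, the same simulation applies to each iteration in turn.

### C. Generation of masking terms

By (4), keys must be placed so that every cut retains enough of them after the coalition is removed. Lemma 2 counts only the cuts that isolate one vertex. The next theorem shows that all other cuts together raise the cost by at most a constant factor.

**Theorem 1.** Let $f\ge0$, and let $H$ be an $(f+1)$-connected graph on $n$ vertices. There are weights $\mu:E(H)\to\mathbb R_{\ge0}$, supported on at most $3(f+1)n$ edges, such that $\mu(A,B)\ge1$ for every $f$-cut $(A,C,B)$, and

$$
\|\mu\|_1\le220\sum_{v\in V(H)}\frac{d_v}{d_v-f}.
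$$

*Proof.* See Appendix B. ∎

For instance, if all degrees are at least $2f$, total weight $O(n)$ suffices even when the connectivity is exactly $f+1$. An integral solution needs at least $(f+1)n/2$ edges.

**Lemma 4.** Let $H$ be an $(f+1)$-connected graph on $n\le q$ vertices. There are key lengths with $\sum_e\ell_e\le458\,\Psi_f(H,p)$ and matrices $G_e$ that are $C$-hiding for every $C$ with $|C|\le f$.

*Proof.* See Appendix C. ∎

### D. Privacy and communication analysis

**Theorem 2.** Let $q\ge M$, and suppose that every agent has more than $h$ neighbors. An $h$-private neighborhood-wise protocol exists if and only if $h\le\kappa$. In that case its minimum cost lies between $\Lambda/2$ and $459\Lambda$, where

$$
\Lambda:=\sum_{(i,j)\in\mathcal E}\left(p+(h-1)\left\lceil\frac{p}{\tau_{ij}-h+1}\right\rceil\right).
$$

The upper bound is attained in two rounds with perfect privacy.

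*Proof.* Note that $\Lambda=\sum_i\Psi_{h-1}(\mathcal L_i,p)$. Fix $i$ and an $(h-1)$-cut $(A,C,B)$ of $\mathcal L_i$. By (4), applied to the coalition $C\cup\{i\}$, the protocol for $i$ sends at least $p$ symbols between $A$ and $B$. Hence $\mathcal L_i$ is $h$-connected, and Lemma 2 gives the lower bound.

Conversely, apply Lemma 4 to each $\mathcal L_i$ with $f=h-1$, and run Protocol 1 with separate keys. In the protocol for $i$, a coalition that omits $i$ receives only keys. A coalition containing $i$ has at most $h-1$ members in $\mathcal L_i$, so Lemma 3 applies. The cost is at most $458\Lambda+p|\mathcal E|\le459\Lambda$. ∎

The design for agent $i$ depends only on $\mathcal L_i$, which is known once neighbor lists have been exchanged, as in [1].

Separate keys are wasteful when a link lies in many neighborhoods, because a coalition observes the masked messages of at most $h$ of them. The next theorem uses this fact.

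**Theorem 3.** Let $q\ge M^2$ and $h\le\kappa$. Give every link a single key of length

$$
\ell=\left\lceil\frac{2ph}{\kappa-h+1}+2\log_qM\right\rceil,
$$

and draw all $G^i_e$ independently and uniformly. With probability at least $1-M^{-h}$ over this one-time choice, Protocol 1 is perfectly $h$-private. Each link carries $2p+\ell$ symbols.

In particular, if $q\ge M^4$ and $\kappa\ge5h-1$, the cost is at most $\frac32p|\mathcal E|$.

*Proof.* See Appendix D. ∎

The last statement includes $p=1$. There, one random symbol per link replaces all the shares in (3).

## IV. Privacy-Preserving Distributed GPR

Private consensus steps still reveal one neighborhood sum per iteration, whereas GPR needs only the network sum. We now allow any protocol in the model, including those designed with knowledge of the whole graph.

### A. Protocol design

> **Protocol 2: Network sum.** Take the single graph $H=\mathcal G$.
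> 1. Exchange the keys of Lemma 4 with $f=h$.
> 2. Each agent adds its mask (5) to its input.
> 3. Sum the masked inputs along a spanning tree, and return the result along the same tree.

No agent, including the root of the tree, is trusted.

**Theorem 4.** Let $q\ge M$ and $h\le M-2$. The network sum has an $h$-private protocol if and only if $\mathcal G$ is $(h+1)$-connected. In that case its minimum cost lies between $\frac12\Psi_h(\mathcal G,p)$ and $460\,\Psi_h(\mathcal G,p)$. Protocol 2 attains the upper bound with perfect privacy.

*Proof.* By (4), every $h$-cut with $C\ne\emptyset$ carries at least $p$ symbols. Since $\mathcal G$ is connected, it must be $(h+1)$-connected, and Lemma 2 gives the lower bound.

In Protocol 2, Lemma 3 shows that the masked inputs outside the coalition are uniform subject to the total. The tree messages are functions of the masked inputs, so the view can be simulated exactly. The cost is at most $458\Psi_h(\mathcal G,p)+2p(M-1)\le460\Psi_h(\mathcal G,p)$. ∎

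**Remark 1.** Fix $\epsilon>0$. If $p\ge h$ and all degrees are at least $(1+\epsilon)h$, the optimal cost is $\Theta(pM)$, as it is without privacy. The connectivity need not exceed $h+1$.

### B. Optimality for GPR

The coordinates of a GPR contribution are not arbitrary, so the lower bound requires a further argument.

Fix $P$ test points, an integer $R\ge M$, and a prime $q\in(2MR,4MR]$. Call a dataset *admissible* if all entries of $\mathsf Q(z_i^{\rm ini})$ lie in $[-R,R]$. In *quantized GPR*, the agents hold arbitrary admissible datasets and all output $\sum_i\mathsf Q(z_i^{\rm ini})$. Multiplying this output by $\mathsf L_z/M$ gives the required average within $\mathsf L_z/2$ in each coordinate.

**Corollary 1.** Let $\mathcal G$ be $(h+1)$-connected. Suppose that the kernel matrix $\mathbf K$ of the test points is nonsingular, and that the dataset consisting of the test points with zero labels is admissible. Then the minimum cost of $h$-private quantized GPR lies between $\frac14\Psi_h(\mathcal G,P)$ and $920\,\Psi_h(\mathcal G,P)$.

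*Proof.* The function $\Psi_h(\mathcal G,\cdot)$ is increasing and satisfies $\Psi_h(\mathcal G,2b)\le2\Psi_h(\mathcal G,b)$. Since $q>2MR$, the sum modulo $q$ determines the integer sum. Theorem 4 with $p=2P$ gives the upper bound.

For the lower bound, give every agent the test points as training inputs. With labels $\mathbf y$ and noise variance $\sigma^2$, its posterior means are $\mathbf K(\mathbf K+\sigma^2I)^{-1}\mathbf y$. These range over $\mathbb R^P$, while the variances do not depend on $\mathbf y$. The $P$ quantized weighted means can thus equal any $X\in\{-R,\dots,R\}^P$.

Consider an $h$-cut with $|C|=h$ that carries $m$ symbols. Let one agent on each side contribute $X$ and $-X$, and let all other labels be zero. Since $4\le q<(2R+1)^2$, Lemma 1 gives

$$
q^m>\tfrac12(2R+1)^P>q^{(P-1)/2}.
$$

Hence $m\ge\lceil P/2\rceil$, and Lemma 2 completes the proof. ∎

## V. Examples

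Join two integers when they differ by at most $k$. An interval of more than $k$ integers is then $k$-connected, because disconnecting it requires deleting $k$ consecutive vertices. Examples 1 and 3 use this fact.

**Example 1 (ring lattices).** Let $k=h+1$. Place $M>3k$ agents on a cycle, each adjacent to the $k$ nearest agents on either side. Every $\mathcal N_i^+$ is an interval as above, so $\kappa\ge h$.

Agents at distance $a\le k$ have $2k-1-a$ common neighbors. Thus $\kappa=\tau=h$, and $\tau_{ij}-h+1$ takes each of the values $1,\dots,k$ equally often. For $q\ge M$, Theorem 2 gives the optimal neighborhood-wise cost

$$
\Theta\big(|\mathcal E|\,(h+p\log(h+1))\big).
$$

The protocol of [1] costs $\Theta(|\mathcal E|ph)$. For long vectors, the overhead falls from order $h$ to order $\log h$, and this architecture allows no further reduction.

**Example 2 (gain from shared keys).** Let $\mathcal G$ be complete tripartite with parts of size $h$, and let $p\ge h$ and $q\ge M^2$. Here $\kappa=\tau_{ij}=h$, so every neighborhood-wise protocol costs at least $ph|\mathcal E|/2$.

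Appendix D shows that shared keys of length $2p+1$ give perfect $h$-privacy. Their cost is $(4p+1)|\mathcal E|/2$, which is smaller by a factor of at least $h/5$.

**Example 3 (an unavoidable heavy link).** Let $k=h+1$, and join agents $1,\dots,3k-1$ when they differ by at most $k$. Then $\kappa=h$. Take

$$
A=\{1,\dots,k\},\quad C=\{k+1,\dots,2k-1\},\quad B=\{2k,\dots,3k-1\}.
$$

The only link between $A$ and $B$ is $\{k,2k\}$.

For $1\le r,r'\le h$, agent $k+r$ is adjacent to $r'$ exactly when $r'\ge r$, and to $2k+r'$ exactly when $r'\le r$. Both weight matrices are triangular and invertible. Hence $A$ and $B$ can contribute $X$ and $-X$ to the outputs of $C$, for any $X\in\mathbb Z_q^{hp}$.

By Lemma 1, every $h$-private protocol for the consensus step sends at least $ph$ symbols on this link. At $h=\kappa$, the per-link bound of Theorem 3 is therefore optimal in the worst case, up to a constant.

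## VI. Conclusion

Connectivity decides whether private aggregation is possible, and degrees then decide its cost within an absolute constant. For the architecture of [1], the relevant quantities are the connectivity of the neighborhoods and the numbers of common neighbors. Sharing keys among neighborhoods gives constant overhead when $q\ge M^2$ and $h$ is at most a fixed fraction, less than one, of $\kappa$.

The constants in Theorems 1, 2, and 4 are large and have not been optimized. We have also not determined the optimal cost of a consensus step among all protocols, which by Example 2 can be far below the neighborhood-wise optimum.

## Appendix A: Technical Lemmas

Besides Menger's theorem, we use two published results. Given a set of *terminals* in a graph, paths are *element-disjoint* if they share no edge and no nonterminal vertex.

**Lemma 5** ([16]). A $k$-connected graph on $n$ vertices has a $k$-connected spanning subgraph with at most $kn$ edges.

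**Lemma 6** ([13]; see [14, Theorem 1.3]). Suppose that every two terminals are joined by $k$ element-disjoint paths. For any edge between two nonterminals, either deleting it or contracting it preserves this property.

The next lemma turns this reduction into a subgraph that is sparse near every vertex set.

**Lemma 7.** Let $H$ be $k$-connected, $T\subseteq V(H)$, and $r\in V(H)$. Put $D:=\sum_{v\in T\setminus\{r\}}d_v$. There is a subgraph $J$ with the following properties.

1. If $|C|<k$ and $C$ is disjoint from $T\cup\{r\}$, then $T\cup\{r\}$ lies in one component of $J-C$.
2. For every $U\subseteq V(H)$, at most $2|U|+2D$ edges of $J$ have an endpoint in $U\setminus\{r\}$.

*Proof.* Take $T\cup\{r\}$ as the terminals. If $r$ is the only one, let $J$ consist of $r$. Otherwise, apply Lemma 6 until no two nonterminals are adjacent. Parallel edges created by contraction can be discarded, since each has a nonterminal endpoint, which at most one of the paths uses.

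The nonterminals of the reduced graph correspond to disjoint connected sets $Z$ of nonterminals of $H$. For each $Z$ adjacent to at least two terminals, take a spanning tree of $Z$ and attach each adjacent terminal by one edge. Then repeatedly remove nonterminal leaves. Regard each edge between two terminals as a further tree, and let $J$ be the union of all these trees.

The trees are edge-disjoint. Their leaves are terminals, and their internal vertices are nonterminals, each belonging to only one tree.

Any $k$ element-disjoint paths between two terminals of the reduced graph use disjoint collections of these trees. A set $C$ as in the first claim meets at most $k-1$ trees, so one collection is untouched. This proves the first claim.

For the second, the terminals other than $r$ have total degree at most $D$ in $J$. Equivalently, the trees have at most $D$ leaves other than $r$ in total. In any tree, the sum of $\deg(v)-2$ over the internal vertices is the number of leaves minus two, and each term is nonnegative. Since each tree has at most one leaf at $r$, these terms sum to at most $D$ over all trees.

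The nonterminals in $U$ therefore have total degree at most $2|U|+D$ in $J$. Adding the terminals other than $r$ gives the bound. ∎

## Appendix B: Proof of Theorem 1

Put $k:=f+1$. For each $v$, choose a set $S_v$ of $\min\{d_v,2f+1\}$ edges at $v$, and define

$$
\omega_v:=\frac1{|S_v|-f}=\max\left\{\frac1{d_v-f},\frac1k\right\}\le1,
\qquad \Omega:=k\sum_v\omega_v.
$$

Since $d_v\ge k$, we have $\Omega\le\sum_v d_v/(d_v-f)$. It suffices to achieve $\|\mu\|_1\le220\Omega$.

Begin with the weights $\mu_0:=\sum_v\omega_v\mathbf 1_{S_v}$. They satisfy $\|\mu_0\|_1\le2\Omega$ and use at most $2kn$ edges.

Call an $f$-cut *light* if $\mu_0(A,B)<1/2$. The weights $2\mu_0$ already suffice for all other cuts. In a light cut, let $v\in A$. At most $f$ edges of $S_v$ end in $C$ and fewer than $|A|$ end in $A$, so

$$
1=\omega_v(|S_v|-f)\le\omega_v|A|+\mu_0(A,B).
$$

The same argument applies to $B$. Thus every light cut satisfies

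$$
\omega_v>\frac1{2|A|}\quad(v\in A),\qquad
\omega_v>\frac1{2|B|}\quad(v\in B). \tag{8}
$$

We construct further weights $\mu_1$ for the light cuts.

**Case 1: $n<2k$.** Here $S_v$ contains every edge at $v$. Hence each edge $\{u,v\}$ has $\mu_0$-weight $\omega_u+\omega_v$, and $H$ has at most $2kn$ edges.

Put $m:=n-f$. For each nonadjacent pair $\{u,v\}$, let $J_{uv}$ be the edge set of $k$ internally disjoint paths between $u$ and $v$. It has at most $n-2+k<3k$ edges. Define

$$
\mu_1:=\sum_{\{u,v\}\text{ nonadjacent}}\frac{\omega_u+\omega_v}{m}\,\mathbf 1_{J_{uv}}.
$$

Each vertex has fewer than $m$ non-neighbors, so $\|\mu_1\|_1\le3\Omega$.

Consider a light cut and a pair $(u,v)\in A\times B$. If the pair is adjacent, its edge crosses the cut. Otherwise, one of its $k$ paths avoids $C$ and crosses the cut. In both cases the pair contributes at least $(\omega_u+\omega_v)/m$. By (8),

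$$
(\mu_0+\mu_1)(A,B)\ge\frac{|B|\sum_{u\in A}\omega_u+|A|\sum_{v\in B}\omega_v}{m}
>\frac{|A|+|B|}{2m}\ge\frac12 .
$$

Thus $\mu:=2\mu_0+2\mu_1$ works, and $\|\mu\|_1\le10\Omega$.

**Case 2: $n\ge2k$.** Let $H'$ be the subgraph from Lemma 5, with degrees $d'_v$. For $\theta\in(0,1]$, put $U_\theta:=\{v:\omega_v\ge\theta\}$.

If $\theta\le1/k$, then $U_\theta=V(H)$. If $\theta>1/k$, every $v\in U_\theta$ has $d_v<2k$. In both cases,

$$
\sum_{v\in U_\theta}d'_v\le2k|U_\theta|. \tag{9}
$$

Form a random set $T$ by including each vertex of $U_\theta$ independently with probability $1/k$. Independently, choose $r$ uniformly from $V(H)$. Let $J$ be the subgraph of $H'$ given by Lemma 7, fixing one choice for each pair $(T,r)$. Define

$$
\nu_\theta(e):=\Pr\big[e\in E(J)\text{ and }e\text{ has an endpoint in }U_\theta\setminus\{r\}\big].
$$

By (9), the expectation of $D$ is at most $2|U_\theta|$. The second part of Lemma 7 therefore gives $\|\nu_\theta\|_1\le6|U_\theta|$. Set

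$$
\mu_1:=k\int_0^1\nu_\theta\,d\theta .
$$

The integrand is piecewise constant. Since $\int_0^1|U_\theta|\,d\theta=\sum_v\omega_v$, we have $\|\mu_1\|_1\le6\Omega$.

Now take a light cut with $|A|\le|B|$. Then $|B|\ge(n-f)/2\ge n/4$. By (8) and $\omega_v\ge1/k$, we have $A\subseteq U_\theta$ whenever

$$
\theta\le\theta_A:=\max\left\{\frac1k,\frac1{2|A|}\right\}.
$$

For such $\theta$, the following three events are independent, with probabilities

$$
\Pr[r\in B]\ge\frac14,\qquad
\Pr[T\cap C=\emptyset]\ge\frac1{\mathrm e},
$$

$$
\Pr[T\cap A\ne\emptyset]\ge1-\mathrm e^{-|A|/k}\ge\left(1-\frac1{\mathrm e}\right)\min\left\{1,\frac{|A|}k\right\}.
$$

The second bound uses $(1-1/k)^{k-1}\ge1/\mathrm e$ for $k\ge2$. For $k=1$, the set $C$ is empty.

When all three events occur, Lemma 7 gives a path in $J-C$ from $A$ to $r\in B$. This path contains an edge between $A$ and $B$, whose endpoint in $A$ belongs to $U_\theta\setminus\{r\}$. Since $(1-1/\mathrm e)/(4\mathrm e)>1/18$,

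$$
\mu_1(A,B)\ge\frac{k\theta_A}{18}\min\left\{1,\frac{|A|}k\right\}\ge\frac1{36}.
$$

Thus $\mu:=2\mu_0+36\mu_1$ gives every $f$-cut weight at least one. Its total weight is at most $4\Omega+216\Omega=220\Omega$, and its support has at most $2kn+kn$ edges. ∎

## Appendix C: Proof of Lemma 4

Take $\mu$ from Theorem 1. Put $\ell_e:=\lceil2p\mu(e)\rceil+5$ on its support and $\ell_e:=0$ elsewhere. By the bounds stated after (1),

$$
\sum_e\ell_e\le440p\sum_v\frac{d_v}{d_v-f}+18(f+1)n\le458\,\Psi_f(H,p).
$$

Draw the matrices independently and uniformly. We take a union bound over edge sets instead of coalitions, which is what permits a modulus as small as $n$.

Suppose that, for some $C$ with $|C|\le f$, equation (7) has a solution $\pi$ taking $c\ge2$ values. Let $F$ consist of the edges of $H-C$ in the support of $\mu$ whose endpoints have different values. Each level set of $\pi$ is one side of an $f$-cut, and each edge of $F$ leaves two level sets. Hence

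$$
c\le2\mu(F),
$$

and in particular $t:=|F|\ge1$.

Fix $F$. The restriction of $\pi$ to the at most $2t$ endpoints of $F$ takes at most $\min\{n,\lfloor2\mu(F)\rfloor\}$ values. Choosing a list of values and then assigning them to the endpoints leaves at most $q^{2p\mu(F)}n^{2t}$ possible restrictions. This count does not depend on $C$.

For each such restriction, the difference across every edge of $F$ is nonzero. The equations (7) on $F$ therefore hold with probability

$$
q^{-\sum_{e\in F}\ell_e}\le q^{-2p\mu(F)-5t}.
$$

There are at most $(n^2/2)^t/t!$ edge sets of size $t$. The probability that the matrices fail for some $C$ is thus at most

$$
\sum_{t\ge1}\frac1{t!}\left(\frac{n^4}{2q^5}\right)^t\le\mathrm e^{1/(2q)}-1\le\frac1q<1 .
$$

Suitable matrices therefore exist. ∎

## Appendix D: Proof of Theorem 3 and Example 2

Put $s:=\kappa-h+1$. Fix a nonempty coalition $C$ with $|C|\le h$. For $i\in C$, the graph $\mathcal L_i-C$ arises by deleting at most $h-1$ vertices. It is therefore $s$-connected, and hence $s$-edge-connected.

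Consider a tuple $(\pi_i)_{i\in C}$ in which some function is nonconstant. Subtracting constants does not affect (7), so assume that each $\pi_i$ vanishes at the smallest vertex of its domain.

Let $F$ be the set of links $\{j,l\}$ that lie in $\mathcal L_i-C$ and satisfy $\pi_i(j)\ne\pi_i(l)$ for at least one $i\in C$. Then $t:=|F|\ge s$. For each link of $F$, the left side of (7) is uniform, independently across links. The tuple thus solves (7) with probability $q^{-\ell t}$.

Let $c_i$ be the number of components of $\mathcal L_i-C-F$. Each $\pi_i$ is constant on these components. For fixed $C$ and $F$, the probability that some such tuple solves (7) is therefore at most

$$
q^{\,p\sum_{i\in C}(c_i-1)-\ell t}. \tag{10}
$$

If $c_i\ge2$, at least $s$ edges of $F$ leave each component, so $c_i\le2t/s$. The same bound holds when $c_i=1$, because $t\ge s$. By the choice of $\ell$, (10) is at most

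$$
q^{ph(2t/s-1)-\ell t}\le q^{-ph}M^{-2t}.
$$

There are at most $M^h$ nonempty coalitions and at most $(M^2/2)^t/t!$ link sets of size $t$. The total failure probability is at most

$$
M^hq^{-ph}\sum_{t\ge1}\frac{2^{-t}}{t!}\le M^{-h}.
$$

Outside this event, the matrices are $(C,C)$-hiding for every coalition, and Lemma 3 gives perfect privacy.

If $q\ge M^4$ and $\kappa\ge5h-1$, then $s\ge4h$ and $\ell\le\lceil(p+1)/2\rceil\le p$. Each of the $|\mathcal E|/2$ links then carries at most $3p$ symbols. This proves Theorem 3.

For Example 2, let $C$ have $a_1,a_2,a_3$ members in the three parts. For a member $i$ in the first part, $\mathcal L_i-C$ is complete bipartite with sides of sizes $h-a_2$ and $h-a_3$. Its edge connectivity is at least $a_1$.

Let $t_1$ count the links of $F$ between the second and third parts. Whenever $c_i\ge2$, we have $c_i\le2t_1/a_1$. The other two parts are treated in the same way, and $t_1+t_2+t_3=t$. At least one $c_i$ exceeds one, so

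$$
\sum_{i\in C}(c_i-1)\le2t-1.
$$

With $\ell=2p+1$, $p\ge h$, and $q\ge M^2$, the bound (10) is at most $q^{-p-t}\le M^{-2h-2t}$. The same union bound gives failure probability at most $M^{-h}$. ∎
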